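\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\def\reals{\mathbb{R}}
\def\prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\gP{\mathsf{P}}
\def\gE{\mathsf{E}}
\def\ind{\mathbb{I}}
\def\normal{\mathsf{N}}
\def\sT{\mathsf{T}}
\def\id{\mathrm{I}}
\def\de{\mathrm{d}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\hth{\widehat{\theta}}
\def\dth{\widehat{\theta}^{\mathrm{d}}}
\def\ath{\widehat{\theta}^{\mathrm{a}}}
\def\Td{T^{\mathrm{d}}}
\def\Ta{T^{\mathrm{a}}}
\def\hs{\widehat{s}}
\def\hsigma{\widehat{\sigma}}
\def\hSigma{\widehat{\Sigma}}
\def\tz{\widetilde{\zeta}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
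\def\cH{\mathcal{H}}
\def\cQ{\mathcal{Q}}
\def\cX{\mathcal{X}}
\def\Var{\mathrm{Var}}
\def\supp{\mathrm{supp}}
\def\sign{\mathrm{sign}}
\def\dist{\mathrm{dist}}
\def\Poi{\mathrm{Poi}}

\title{A Rank-One Remainder for the Debiased Lasso:\\
Sharp Sample Sizes for Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference with the debiased Lasso rests on approximating it by a Gaussian vector. For Gaussian designs with known covariance, Javanmard and Montanari proved such an approximation, for all $p$ coordinates at once, when $n\gg\rho^2s_0(\log p)^2$. Here $s_0$ is the sparsity and $\rho$ is an $\ell_1$ bound on inverses of submatrices of the covariance.

We identify the error of the Gaussian approximation instead of bounding it. With probability tending to one, the studentized, degrees-of-freedom adjusted estimator \emph{equals} a Gaussian vector plus a scalar multiple of the Lasso error. The scalar is asymptotically standard normal and independent of the Gaussian vector. This holds for $n\ge Cs_0\log(ep/s_0)$ and $\log p=o(n)$, a range in which the Lasso need not be consistent, and it extends to dense signals.

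It follows that the estimator is asymptotically Gaussian in the $\ell_\infty$ norm with no condition on $\rho$. Its covariance is the precision matrix plus a rank-one spike, and the spike is negligible if and only if the Lasso is $\ell_\infty$ consistent. A sufficient condition is $n\gg\rho^2\log p$. The unadjusted estimator needs in addition $n\gg\rho s_0\sqrt{\log p}$. We show that both conditions are sharp, and we also treat an unknown sparse precision matrix.
\end{abstract}

\section{Introduction}

\subsection{Background}

Suppose that we observe a response $y\in\reals^n$ and a design $X\in\reals^{n\times p}$ related by
\begin{equation}\label{eq:model}
y=X\theta^*+w\,,\qquad w\sim\normal(0,\sigma^2\id_n)\,.
\end{equation}
The rows of $X$ are i.i.d.\ $\normal(0,\Sigma)$ and independent of $w$. We write $\Omega=\Sigma^{-1}$. The Lasso estimator is
\begin{equation}\label{eq:lasso}
\hth=\arg\min_{\theta\in\reals^p}\Big\{\frac1{2n}\|y-X\theta\|_2^2+\lambda\|\theta\|_1\Big\}\,.
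\end{equation}
Its error, residual, model size and residual variance are
\[
h=\hth-\theta^*\,,\qquad r=y-X\hth\,,\qquad \hs=\|\hth\|_0\,,\qquad \hsigma^2=\frac{\|r\|_2^2}{n-\hs}\,.
\]
The debiased Lasso \cite{ZZ14,vdG14,JM14a} and its degrees-of-freedom adjusted version \cite{JM14b} are
\begin{equation}\label{eq:debiased}
\dth=\hth+\frac1n\,\Omega X^\sT r\,,\qquad\qquad \ath=\hth+\frac1{n-\hs}\,\Omega X^\sT r\,.
\end{equation}

Let $\theta^*$ be $s_0$-sparse, let $\Sigma$ be well conditioned, and take $\lambda=\kappa\sigma\sqrt{(\log p)/n}$ with a constant $\kappa\ge8$. The main theorem of Javanmard and Montanari \cite[Theorem 3.8]{JM18} states that, with high probability,
\begin{equation}\label{eq:JM}
\sqrt n(\dth-\theta^*)=\frac1{\sqrt n}\Omega X^\sT w+R\,,\qquad \|R\|_\infty\le C\rho\,\sigma\sqrt{\frac{s_0}{n}}\,\log p\,.
\end{equation}
Here $\rho$ bounds the $\ell_1$ norms of the rows of $(\Sigma_{S,S})^{-1}$ over sets $S$ of size $O(s_0)$. Thus the whole vector $\dth$ is approximately Gaussian once $n\gg\rho^2s_0(\log p)^2$. Estimation needs far fewer samples, and \cite{JM18} asks whether a Gaussian limit already holds for $n\gg s_0\log p$.

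A better bound on $R$ cannot settle this question. A typical coordinate of $R$ has a Gaussian fluctuation of order $\sigma\sqrt{s_0(\log p)/n}$, and \eqref{eq:JM} is attained even for $\Sigma=\id$ (Proposition~\ref{pro:JMsharp}). This fluctuation has to be moved into the Gaussian term. Later work does so for one coordinate at a time, or on average over coordinates; see Section~\ref{sec:related}. Our aim is to do it for the entire vector and to find out what is left.

\subsection{Main results}

We studentize by the residual and set
\begin{equation}\label{eq:T}
\Td=\frac{n\,(\dth-\theta^*)}{\|r\|_2}\,,\qquad\qquad \Ta=\frac{(n-\hs)(\ath-\theta^*)}{\|r\|_2}\,.
\end{equation}
We say that a sequence of random vectors $T$ \emph{has the Gaussian limit $\normal(0,\Gamma)$} if it can be coupled with $Z\sim\normal(0,\Gamma)$ so that $\|T-Z\|_\infty\to0$ in probability. The following is a simplified form of Theorem~\ref{thm:main}, Corollary~\ref{coro:limit} and Theorem~\ref{thm:sparse}.

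\begin{thm}[Known covariance]\label{thm:intro}
Let $\Sigma$ have diagonal entries at most one and eigenvalues bounded away from $0$ and $\infty$. Let $\theta^*$ be $s_0$-sparse and $\lambda=4\sigma\sqrt{\log(ep/s_0)/n}$. Suppose that $n,p\to\infty$ with
\begin{equation}\label{eq:size}
n\ge C_1s_0\log(ep/s_0)\,,\qquad \log p=o(n)\,,
\end{equation}
where $C_1$ depends only on the eigenvalue bounds. Then there are independent $Z\sim\normal(0,\Omega)$ and $\zeta\sim\normal(0,1)$, and a scalar $\eps=o_P(1)$, such that with probability tending to one
\begin{equation}\label{eq:intro}
\Ta=Z+(\zeta+\eps)\,\frac{\hth-\theta^*}{\hsigma}\,.
\end{equation}
Moreover:
\begin{itemize}
\item[$(a)$] $\Ta$ has the Gaussian limit $\normal(0,\Omega+mm^\sT)$ for a deterministic vector $m$ with $\|m\|_2=O(1)$.
\item[$(b)$] $\Ta$ has the Gaussian limit $\normal(0,\Omega)$ if and only if $\|\hth-\theta^*\|_\infty/\sigma\to0$ in probability.
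\item[$(c)$] With $\psi_n=\min\{\rho\sqrt{(\log p)/n},\sqrt{s_0\log(ep/s_0)/n}\}$,
\[
\|\Ta-Z\|_\infty=O_P(\psi_n)\,,\qquad \|\Td-Z\|_\infty=O_P\big((1+s_0/\sqrt n)\,\psi_n\big)\,.
\]
\end{itemize}
\end{thm}

The table compares the resulting sample sizes with \eqref{eq:JM}.
\begin{center}
\begin{tabular}{llll}
\hline
Estimator & Limit covariance & Condition from \cite{JM18} & Condition here, besides \eqref{eq:size}\\
\hline
$\dth$ & $\Omega$ & $n\gg\rho^2s_0(\log p)^2$ & $n\gg\rho s_0\sqrt{\log p}+\rho^2\log p$\\
$\ath$ & $\Omega$ & not treated & $n\gg\rho^2\log p$\\
$\ath$ & $\Omega+mm^\sT$ & not treated & none\\
\hline
\end{tabular}
\end{center}
The last column also applies to the penalty level of \cite{JM18} when $n\ge C_1s_0\log(ep)$. In that setting Section~\ref{sec:lower} shows that its two conditions cannot be weakened. For bounded $\rho$ the question of \cite{JM18} therefore has a positive answer, even when $s_0\log p$ is a small constant multiple of $n$. For $\ath$ and bounded $\rho$, the remainder drops from $\sqrt{s_0/n}\,\log p$ to $\sqrt{(\log p)/n}$, which does not involve the sparsity.

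\begin{remark}
Two features of \eqref{eq:JM} are given up. First, $Z$ is defined by a coupling and is not the linear statistic in \eqref{eq:JM}. By Proposition~\ref{pro:JMsharp}, that statistic cannot be kept. Second, our exceptional probability is of order $n^{-1/6}+\sqrt{(\log p)/n}$ up to a logarithm, which is larger than the one in \cite{JM18}. We do not claim that this rate is optimal.
\end{remark}

\subsection{Extensions and applications}

\noindent{\bf Dense signals.} The formal version of \eqref{eq:intro} makes no assumption on $\theta^*$ or $\lambda$. It applies on the event that $\hs$ and $\hsigma/\sigma$ are not too large. For suitable $\lambda$ this covers any signal within Euclidean distance $O(\sigma)$ of a sparse vector (Lemma~\ref{lem:regular}).

\medskip\noindent{\bf Unknown covariance.} If the rows of $\Omega$ have $o(\sqrt n/\log p)$ nonzero entries, $\Omega$ may be replaced by its node-wise Lasso estimate. No condition on $\rho$ is then needed (Theorem~\ref{thm:unknown}).

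\medskip\noindent{\bf Confidence intervals.} When $\Ta$ has the Gaussian limit $\normal(0,\Omega)$, the intervals $\ath_i\pm\Phi^{-1}(1-\alpha/2)\,\Omega_{ii}^{1/2}\|r\|_2/(n-\hs)$ have coverage tending to $1-\alpha$ uniformly in $i$. Here $\Phi$ is the standard normal distribution function. Otherwise, part $(a)$ shows which intervals undercover: those for which $m_i$ does not vanish.

\subsection{Organization and contributions}

After reviewing the literature in Section~\ref{sec:related}, we proceed as follows.
\begin{enumerate}
\item Section~\ref{sec:results} states the rank-one expansion in non-asymptotic form, followed by the Gaussian limit theorems that it implies.
\item Section~\ref{sec:lower} gives matching lower bounds.
\item Section~\ref{sec:proof} proves the expansion, and Section~\ref{sec:conseq} derives its consequences. Three supporting lemmas are proved in the appendices.
\end{enumerate}

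\section{Related work}\label{sec:related}

The first analyses of $\dth$ \cite{ZZ14,vdG14,JM14a} require $s_0=o(\sqrt n/\log p)$. The simultaneous inference procedures of \cite{ZC17} are developed within this range as well.

The closest successors of \cite{JM18} are two papers of Bellec and Zhang. In \cite{BZ22} they prove asymptotic normality of any one linear contrast of $\ath$ when $s_0\log(p/s_0)=o(n)$ and $s_0=o(p)$. As in \eqref{eq:JM}, their leading term is linear in $w$. They show that the adjustment can be necessary for $s_0\gg n^{2/3}$, and they explain why it can be omitted under $\ell_1$ conditions on $\Omega$. Under such conditions they also obtain an $\ell_\infty$ bound for the Lasso. The covariance used in our Proposition~\ref{pro:sharp} is adapted from an example of theirs.

In \cite{BZ23} they allow a non-vanishing estimation error, take $p/n$ bounded, and prove normality of a single contrast for most directions. Their variance formula contains a term quadratic in the error of the initial estimator along the contrast. The second term of \eqref{eq:intro} is the vector responsible for this extra variance. Compared with these two papers, we approximate all coordinates jointly, exclude no direction, and allow a non-vanishing estimation error together with any $\log p=o(n)$.

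For $n$ proportional to $p$, the papers \cite{JM14b,MM21,CMW23} describe $\ath$ through averages over coordinates or Lipschitz test functions. In the scale of \eqref{eq:T}, such statements do not detect errors of Euclidean norm $o(\sqrt p)$, whereas the second term of \eqref{eq:intro} has norm $O_P(1)$. For an individual coordinate, \cite{CMW23} uses a separate leave-one-out procedure. Liu \cite{Liu24} proves a stability formula for a generalized debiased Lasso under sub-Gaussian designs, valid for most coordinates.

Our proof starts from a density formula for the Lasso together with its subgradient. For fixed designs this device is Zhou's estimator augmentation \cite{Zho14}; see also \cite{ES20}. Averaging over the design is a Kac--Rice computation \cite{AW09}, and the coordinates that we use are those of Gordon's auxiliary problem \cite{Gor88,TOH15}. The formula serves here as a tool. A direct bound on it compares probabilities with Gaussian ones only up to a multiplicative factor, and the main step of the paper is to remove that factor. This step relies on the second-order Stein formula \cite{Ste81,BZ21}. We also borrow from \cite{BZ21} a way to bound the variance of the model size, and we use a leave-one-column-out argument in the spirit of \cite{JM18}.

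\section{Main results: Gaussian limit theorems}\label{sec:results}

\subsection{General notations}

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $\hSigma=X^\sT X/n$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. The standard Gaussian densities on $\reals$ and $\reals^p$ are $\phi$ and $\phi_p$. We use two conditions on the covariance.
\begin{itemize}
\item[$(i)$] $\Sigma_{jj}\le1$ for all $j$.
\item[$(ii)$] The eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]\subset(0,\infty)$.
\end{itemize}
Constants $c,C>0$ may change from line to line. They depend only on $C_{\min}$, $C_{\max}$ and the constants $K$, $\kappa$ below, all of which stay fixed in asymptotic statements. We write $a\asymp b$ if $cb\le a\le Cb$. ``With high probability'' means with probability tending to one.

\subsection{Preliminaries}

Since $X$ has a density, the Lasso solution is almost surely unique and $\hs\le n$ \cite{Tib13}. Also $r\ne0$ almost surely, because the KKT conditions turn $r=0$ into $\hth=0$ and $y=0$.

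We use three standard facts about a standard Gaussian vector $\xi$. If $g$ is $1$-Lipschitz, each tail of $g(\xi)-\E g(\xi)$ beyond $x$ has probability at most $e^{-x^2/2}$. If $g$ is locally Lipschitz, the Poincar\'e inequality gives $\Var\, g(\xi)\le\E\|\nabla g(\xi)\|^2$ (see \cite{BLM13} for both). The third fact is the following.

\begin{lemma}[Second-order Stein formula \cite{BZ21}]\label{lem:stein}
If $H:\reals^p\to\reals^p$ is Lipschitz, then
\[
\E\big(\<\xi,H(\xi)\>-\mathrm{div}\,H(\xi)\big)^2=\E\|H(\xi)\|^2+\E\,\mathrm{Tr}\big((\nabla H(\xi))^2\big)\,.
\]
\end{lemma}

For $K\ge2$, and with $0\log(ep/0)=0$, define the event
\begin{equation}\label{eq:H}
\cH_K=\Big\{\hs\le(1-1/K)n\,,\quad \hs\log(ep/\hs)\le Kn\,,\quad \hsigma\le K\sigma\Big\}\,.
\end{equation}
The next lemma shows that $\cH_K$ is typical. Bounds of this kind are classical \cite{BRT09,BZ22}, and we prove the version that we need in Appendix~\ref{app:regular}.

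\begin{lemma}\label{lem:regular}
Assume $(i)$ and $(ii)$. There are constants $C_0,C_1$, depending only on $C_{\min},C_{\max}$, with the following property. Let $\theta^*=\theta^0+\theta^1$ with $\|\theta^0\|_0\le s_0$ and $1\le s_0\le p$, and put $\sigma_1^2=\sigma^2+\<\theta^1,\Sigma\theta^1\>$. Suppose that $n,p\to\infty$ and
\[
n\ge C_1s_0\log(ep/s_0)\,,\qquad \lambda\ge\max\Big\{4\sigma_1\sqrt{\frac{\log(ep/s_0)}n}\,,\ \frac{\|\theta^1\|}{\sqrt{s_0}}\Big\}\,.
\]
Then, with high probability,
\[
\hs\le C_0s_0\le n/2\,,\qquad \|h\|\le C\sqrt{s_0}\,\lambda\,,\qquad \hsigma\le C(\sigma+\sqrt{s_0}\,\lambda)\,.
\]
In particular, if $\sqrt{s_0}\,\lambda\le\kappa\sigma$, then $\prob(\cH_K)\to1$ for some $K=K(\kappa,C_{\min},C_{\max})$. If $\theta^1=0$ and $\lambda\ge8\sigma\sqrt{(\log p)/n}$, one can take $C_0=16C_{\max}/C_{\min}$.
\end{lemma}

Finally, we set
\begin{equation}\label{eq:rho}
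\rho=\min\Big\{\|\Omega\|_\infty\,,\ \max_{1\le|S|\le(C_0+1)s_0}\|(\Sigma_{S,S})^{-1}\|_\infty\Big\}\,.
\end{equation}
We always have $\rho\le C\sqrt{s_0}$. At the penalty level of \cite{JM18}, the last sentence of the lemma shows that this $\rho$ is no larger than the one in \eqref{eq:JM}.

\subsection{Statement of main theorems}

\subsubsection{Known covariance}

\begin{thm}[Rank-one expansion]\label{thm:main}
Consider the model \eqref{eq:model} under condition $(ii)$. Let $\theta^*\in\reals^p$, $\sigma>0$, $\lambda>0$ and $K\ge2$ be arbitrary, and put
\[
\delta=n^{-1/6}+\sqrt{\frac{\log(ep)}n}\,,\qquad \Delta=\delta\,\log^{3/2}(e+1/\delta)\,.
\]
On an extension of the probability space there are independent $Z\sim\normal(0,\Omega)$ and $\zeta\sim\normal(0,1)$, a real random variable $\eps$, and an event $\cE\subseteq\cH_K$ with
\begin{equation}\label{eq:probs}
\prob(\cH_K\setminus\cE)\le C\Delta\,,\qquad \E\{|\eps|\,\ind(\cE)\}\le C\Delta\,,
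\end{equation}
such that on $\cE$
\begin{equation}\label{eq:expansion}
\Ta=Z+(\zeta+\eps)\frac h{\hsigma}\,,\qquad\qquad \Td=Z+\Big(\frac{\hs}{\sqrt{n-\hs}}+\zeta+\eps\Big)\frac h{\hsigma}\,.
\end{equation}
Further, there is a deterministic $m\in\reals^p$ with $\|m\|\le C$ such that on $\cE$
\begin{equation}\label{eq:side}
\Big\|\frac h{\hsigma}-m\Big\|_\infty\le C\sqrt{\frac{\log(np)}n}\,,\qquad \|h\|\le C\hsigma\,,\qquad \hsigma\ge c\,\sigma\,.
\end{equation}
The constants depend only on $K$, $C_{\min}$ and $C_{\max}$.
\end{thm}

The proof is in Section~\ref{sec:proof}. The remaining results of this section are proved in Section~\ref{sec:conseq}.

\begin{coro}\label{coro:limit}
Assume $(ii)$, $n\to\infty$, $\log p=o(n)$ and $\prob(\cH_K)\to1$. Then $\Delta\to0$ and
\[
\|\Ta-Z-\zeta h/\hsigma\|_2=O_P(\Delta)\,,\qquad \|\Ta-Z-\zeta m\|_\infty=O_P(\Delta)\,.
\]
Hence $\Ta$ has the Gaussian limit $\normal(0,\Omega+mm^\sT)$. It has the Gaussian limit $\normal(0,\Omega)$ if and only if $\|h\|_\infty/\sigma\to0$ in probability.
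\end{coro}

\begin{thm}[Sparse signals]\label{thm:sparse}
Assume $(i)$ and $(ii)$. Let $\theta^*$ be $s_0$-sparse, and let $n,p\to\infty$ subject to \eqref{eq:size}. Suppose that
\[
4\sigma\sqrt{\frac{\log(ep/s_0)}n}\le\lambda\le\kappa\sigma\min\Big\{\sqrt{\frac{\log p}n}\,,\frac1{\sqrt{s_0}}\Big\}\,,
\]
and put $\psi_n=\min\{\rho\sqrt{(\log p)/n},\sqrt{s_0}\,\lambda/\sigma\}$. Then Corollary~\ref{coro:limit} applies, and
\[
\|\Ta-Z\|_\infty=O_P(\psi_n)\,,\qquad \|\Td-\Ta\|_\infty=O_P\Big(\frac{s_0}{\sqrt n}\,\psi_n\Big)\,.
\]
\end{thm}

\subsubsection{Unknown covariance}

Let $s_\Omega\ge1$ be the largest number of nonzero entries in a row of $\Omega$. Let $M$ be an estimate of $\Omega$ such that
\begin{equation}\label{eq:M}
\|M-\Omega\|_\infty=O_P\big(s_\Omega\sqrt{(\log p)/n}\big)\,.
\end{equation}
Under $(ii)$ and $s_\Omega=o(n/\log p)$, the node-wise Lasso with a suitable penalty of order $\sqrt{(\log p)/n}$ satisfies \eqref{eq:M} \cite[Theorem 2.4]{vdG14}. Denote by $\Ta(M)$ the statistic obtained with $M$ in place of $\Omega$ in \eqref{eq:debiased}.

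\begin{thm}[Unknown covariance]\label{thm:unknown}
Assume $(ii)$ and \eqref{eq:M}. Let $n,p\to\infty$ with $s_\Omega=o(\sqrt n/\log p)$, $\lambda\le\kappa\sigma\sqrt{(\log p)/n}$ and $\prob(\cH_K)\to1$. Then
\[
\|\Ta(M)-Z\|_\infty=O_P\Big(\frac{s_\Omega\log p}{\sqrt n}\Big)=o_P(1)\,.
\]
\end{thm}

For these precision matrices, \cite{JM18} requires $\rho^2s_0(\log p)^2=o(n)$. By Lemma~\ref{lem:regular}, condition \eqref{eq:size} is now enough.

\section{Lower bounds on the residual}\label{sec:lower}

In this section $n,p\to\infty$, $\lambda=8\sigma\sqrt{(\log p)/n}$ and $S_0=\{1,\dots,s_0\}$. We take $\theta^*=C'\sqrt{s_0}\,\lambda\,\mathbf 1_{S_0}$ with a large constant $C'$. The first result shows that the conditions in our table are necessary, for every possible order of $\rho$.

\begin{propo}\label{pro:sharp}
Let $n\ge C_1s_0\log(ep)$, $\log p=o(n)$ and $1\le\rho_0\le\sqrt{s_0}$. There is a covariance satisfying $(i)$ and $(ii)$, with $C_{\min}=1/3$, $C_{\max}=1$ and $\rho\le3\rho_0$, for which the following hold.
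\begin{itemize}
\item[$(a)$] $\Ta$ has the Gaussian limit $\normal(0,\Omega)$ if and only if $\rho_0^2\log p=o(n)$.
\item[$(b)$] $\Td$ has the Gaussian limit $\normal(0,\Omega)$ if and only if $\rho_0s_0\sqrt{\log p}+\rho_0^2\log p=o(n)$.
\end{itemize}
\end{propo}

The second result shows that the Gaussian term of \eqref{eq:JM} had to be replaced.

\begin{propo}\label{pro:JMsharp}
Let $\Sigma=\id$, $s_0\le p/2$ and $s_0\log p=o(n)$. With high probability, the remainder in \eqref{eq:JM} satisfies $\|R\|_\infty\ge c\,\sigma\sqrt{s_0/n}\,\log p$.
\end{propo}

Both propositions are proved in Section~\ref{sec:prooflower}.

\section{Proof of Theorem~\ref{thm:main} (rank-one expansion)}\label{sec:proof}

\subsection{Outline of the proof}\label{sec:outline}

Dividing $y$, $\theta^*$ and $\lambda$ by $\sigma$, we may assume $\sigma=1$. Put
\[
G=X\Sigma^{-1/2}\,,\qquad a_j=\Sigma^{1/2}e_j\,,\qquad f(v)=n\lambda\|\theta^*+\Sigma^{-1/2}v\|_1\,.
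\]
In terms of $v=\Sigma^{1/2}h$, $b=\|r\|$ and $u=G^\sT r/b$, the KKT conditions read $bu\in\partial f(v)$. Draw $\chi>0$ independently of the data, with $\chi^2$ chi-squared on $n+1$ degrees of freedom, and set
\begin{equation}\label{eq:xi}
\beta=\frac{\chi}{\sqrt{1+\|v\|^2}}\,,\qquad \xi=u+\beta v\,.
\end{equation}
This defines a random point $(\xi,b,\beta)$ of $\cX=\reals^p\times(0,\infty)^2$. The point determines $v$, because $b(\xi-\beta v)\in\partial f(v)$ means that
\begin{equation}\label{eq:prox}
v=\arg\min_{v'\in\reals^p}\Big\{\frac\beta2\|v'\|^2-\<\xi,v'\>+\frac1bf(v')\Big\}\,.
\end{equation}
From now on we use \eqref{eq:prox} to define $v$ as a function on all of $\cX$. The following quantities are then functions on $\cX$ as well:
\begin{equation}\label{eq:defs}
\begin{gathered}
\tau=\sqrt{1+\|v\|^2}\,,\qquad \chi=\beta\tau\,,\qquad t=\chi^2\,,\qquad \gamma=b\beta\,,\qquad z=b+\<\xi,v\>-\beta\tau^2\,,\\
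F=\beta v\,,\qquad u=\xi-F\,,\qquad S=\supp(\theta^*+\Sigma^{-1/2}v)\,,\qquad k=|S|\,,\qquad D=\<\xi,F\>-k\,.
\end{gathered}
\end{equation}
A subset of $\cX$ is identified with the event that the random point belongs to it.

At the random point we have $k=\hs$ and $\Ta=\Sigma^{-1/2}u+(n-k)h/b$. Therefore
\begin{equation}\label{eq:algebra}
\Ta=\Sigma^{-1/2}\xi+\tz\,\frac h{\hsigma}\,,\qquad\text{where}\quad \tz=\frac{n-k-\gamma}{\sqrt{n-k}}\,.
\end{equation}
We must show that $(\xi,\tz)$ is nearly standard Gaussian. Since $\beta z=\gamma+\<\xi,F\>-t$, we have
\begin{equation}\label{eq:key}
n-k-\gamma=n-t-\beta z+D\,.
\end{equation}
We will see that the density of $(\xi,z,t)$ is $\phi_p(\xi)\phi(z)$ times a Poisson weight, and that this weight is close to $\phi(\tz)/\sqrt{n-k}$. Suppose that $D$ depended on $\xi$ alone and that $\beta$ and $\sqrt{n-k}$ were constant. Then $\tz$ would be affine in $t$ by \eqref{eq:key}, and $(\xi,z,\tz)$ would be standard Gaussian. So we first confine $(b,\beta)$ to a small square. We then show that $D$ varies by $o(\sqrt n)$ over this square, although its two terms may each vary by order $\sqrt n$.

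\subsection{Technical steps}

Let $\Pi=\Pi_S$ be the orthogonal projector onto $\mathrm{span}(a_j:j\in S)$. Define
\[
A=\tau^2-\|\Pi v\|^2\ge1\,,\qquad B=\<\Pi u,\Pi v\>\,,\qquad U=\|\Pi u\|^2\,,\qquad Q(x)=(x+U)A+B^2\,.
\]
Let $\Poi_N(\gamma)=\gamma^Ne^{-\gamma}/N!$, with $\Poi_N=0$ for $N<0$.

\begin{lemma}\label{lem:density}
$(a)$ For every $\xi$, the map $(b,\beta)\mapsto(z,t)$ is injective and locally Lipschitz. Almost everywhere on $\cX$ its Jacobian determinant is $J=2Q(\gamma)/b$.

$(b)$ For every $(b,\beta)$, the map $\xi\mapsto F$ is $1$-Lipschitz, with derivative $\Pi$ almost everywhere.

$(c)$ The random point $(\xi,b,\beta)$ has density $q=\phi_p(\xi)\,\phi(z)\,\varpi\,J$, where
\[
\varpi=\Poi_{n-k}(\gamma)\,\frac{Q(n-k)}{Q(\gamma)}\le\max\{\Poi_{n-k}(\gamma),\Poi_{n-k-1}(\gamma)\}\,.
\]
\end{lemma}

Lemma~\ref{lem:density} is proved in Appendix~\ref{app:density}. By part $(a)$ and the area formula \cite{Fed69}, every measurable $g\ge0$ satisfies
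\begin{equation}\label{eq:area}
\int_{\cX}g(\xi,z,t)\,J\,\de\xi\,\de b\,\de\beta\le\int_{\reals^{p+2}}g(\xi,z,t)\,\de\xi\,\de z\,\de t\,.
\end{equation}
We write $\gP,\gE$ for probability and expectation when $(\xi,z)$ is standard Gaussian. The symbols $\prob,\E$ refer to the true law.

We may assume that $\delta$ is below a small constant, since otherwise $\cE=\emptyset$ satisfies the theorem. Put
\[
\ell=\log(ep)\,,\qquad L=8\sqrt{\log(1/\delta)}\,.
\]
Then $n$ and $L$ are large, $L\le C\sqrt{\log n}$, and $L^3/\sqrt n\le\delta$. The function $s\mapsto s\log(ep/s)$ increases on $[0,p]$. Hence the first two conditions in \eqref{eq:H} amount to $\hs\le\bar s$, for an integer $\bar s$ with
\begin{equation}\label{eq:sbar}
1\le\bar s\le\min\{p,(1-1/K)n\}\,,\qquad \bar s\log(ep/\bar s)\le Kn\,.
\end{equation}

\medskip\noindent$\bullet$ \emph{Bounding the Poisson weight.}
Stirling's inequality gives $\Poi_N(\gamma)\le(2\pi N)^{-1/2}\exp\{-NI(\gamma/N-1)\}$, where $I(x)=x-\log(1+x)$. We have $I(x)\ge\min(x^2,|x|)/4$ and $I(x)\ge x^2/2-|x|^3/3$. If $k\le\bar s$, both $N=n-k$ and $N=n-k-1$ lie in $[n/(2K),n]$. Thus for $k\le\bar s$,
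\begin{align}
\varpi&\le Cn^{-1/2}e^{-L^2/16}&&\text{if }|n-k-\gamma|>L\sqrt n\,,\label{eq:Poi1}\\
\varpi&\le(n-k)^{-1/2}\phi(\tz)\,(1+CL^3/\sqrt n)&&\text{if }|n-k-\gamma|\le L\sqrt n\,.\label{eq:Poi2}
\end{align}
In both cases $\varpi\le C/\sqrt n$.

\medskip\noindent$\bullet$ \emph{Restriction to a typical set.}
Let $\cG_0=\{k\le\bar s,\ b\le K\sqrt{n-k},\ |\chi-\sqrt n|\le L\}\subseteq\cH_K$. Concentration of $\chi$ gives $\prob(\cH_K\setminus\cG_0)\le2e^{-(L-1)^2/2}$. On $\cG_0$ the variable $t$ lies in a fixed interval of length $4L\sqrt n$. So \eqref{eq:area} gives, for any Borel set $\cA$,
\begin{equation}\label{eq:contig}
\prob\big(\cG_0\cap\{(\xi,z)\in\cA\}\big)\le CL\;\gP\big((\xi,z)\in\cA\big)\,.
\end{equation}
Let $\cG_1$ be the part of $\cG_0$ on which
\[
|n-k-\gamma|\le L\sqrt n\,,\qquad |z|\le L\,,\qquad \max_{|S'|\le\bar s}\|\Pi_{S'}\xi\|\le(1+\sqrt{2K+2})\sqrt n\,.
\]
There are at most $e^{Kn}$ sets $S'$ by \eqref{eq:sbar}, so the third condition fails with $\gP$-probability at most $e^{-n}$. We apply \eqref{eq:area} and \eqref{eq:Poi1} to the first condition, and \eqref{eq:contig} to the other two. This yields $\prob(\cG_0\setminus\cG_1)\le CLe^{-L^2/16}$.

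On $\cG_1$ we have $\gamma\asymp n$, and hence $b/\tau=\gamma/\chi\asymp\sqrt n$. Since $\tau\ge1$ and $b\le K\sqrt n$, it follows that $\tau\asymp1$. Also $\|F\|\le\chi$ and $\|\Pi u\|\le\|\Pi\xi\|+\|F\|\le C\sqrt n$. In summary, on $\cG_1$,
\begin{equation}\label{eq:orders}
b\asymp\beta\asymp\sqrt n\,,\qquad \tau\asymp1\,,\qquad \|F\|\le2\sqrt n\,,\qquad J\le C\sqrt n\,,\qquad q\le C\phi_p(\xi)\,.
\end{equation}

\medskip\noindent$\bullet$ \emph{Localizing $(b,\beta)$.}
The next lemma is proved in Appendix~\ref{app:lip}.

\begin{lemma}\label{lem:lip}
For any two points of $\cG_1$, the second marked by primes,
\[
|b-b'|+|\beta-\beta'|+\|F-F'\|\le C\big(\|\xi-\xi'\|+|z-z'|+|\chi-\chi'|\big)\,.
\]
\end{lemma}

By Kirszbraun's theorem \cite{Fed69}, the map $(\xi,z,\chi)\mapsto(b,\beta,F)$ extends from the image of $\cG_1$ to a $C$-Lipschitz map on $\reals^{p+2}$. After projecting onto a ball, we may assume that its last component has norm at most $2\sqrt n$. Let $(b^0,\beta^0,F^0)(\xi)$ be the value of the extension at $(\xi,0,\sqrt n)$, and let $\bar F=\gE F^0$. On $\cG_1$, this value is within distance $CL$ of $(b,\beta,F)$.

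By Gaussian concentration and a union bound, the inequalities
\[
|b^0-\gE b^0|\le CL\,,\qquad |\beta^0-\gE\beta^0|\le CL\,,\qquad \|\Sigma^{-1/2}(F^0-\bar F)\|_\infty\le C(L+\sqrt\ell)
\]
hold with $\gP$-probability at least $1-Ce^{-L^2}$. Let $\cG_2$ be the part of $\cG_1$ where they hold. By \eqref{eq:contig}, $\prob(\cG_1\setminus\cG_2)\le CLe^{-L^2}$. On $\cG_2$ the pair $\omega=(b,\beta)$ lies in a fixed square of area $CL^2$, and
\begin{equation}\label{eq:Fbar}
\|\Sigma^{-1/2}(F-\bar F)\|_\infty\le C(L+\sqrt\ell)\,.
\end{equation}

Next we discard the values of $\omega$ whose sections are very small. Define
\[
\cA_\omega=\{\xi:(\xi,\omega)\in\cG_2\}\,,\qquad \eta(\omega)=\gP(\xi\in\cA_\omega)\,,\qquad \cQ=\{\omega:\eta(\omega)\ge e^{-L^2}\}\,,
\]
and let $\cG=\cG_2\cap\{\omega\in\cQ\}$. The last bound in \eqref{eq:orders} gives $\prob(\cG_2\setminus\cG)\le CL^2e^{-L^2}$. Altogether,
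\begin{equation}\label{eq:G}
\prob(\cH_K\setminus\cG)\le CL^2e^{-L^2/16}\le C\delta\,.
\end{equation}
If $\cQ$ is empty, the theorem holds with $\cE=\emptyset$. Otherwise fix $\omega_*=(b_*,\beta_*)\in\cQ$ with $\eta(\omega_*)\ge\frac12\sup\eta$, and put $\gamma_*=b_*\beta_*\asymp n$.

\medskip\noindent$\bullet$ \emph{Comparison with a Gaussian density.}
Write $D_\omega(\xi)$, $F_\omega(\xi)$ and so on for the functions \eqref{eq:defs} at a fixed $\omega$. The central estimate is the following, proved in Section~\ref{sec:perturb}.

\begin{lemma}[Perturbation bound]\label{lem:perturb}
For every $\omega\in\cQ$,
\[
\gE\big\{|D_\omega(\xi)-D_{\omega_*}(\xi)|\,\ind(\xi\in\cA_\omega)\big\}\le CL\,\delta\sqrt n\,.
\]
\end{lemma}

Guided by \eqref{eq:key}, define on $\cX$
\[
\zeta_0=\frac{n-t-\beta_*z+D_{\omega_*}(\xi)}{\sqrt{\gamma_*}}\,,\qquad q_0=\phi_p(\xi)\,\phi(z)\,\frac{\phi(\zeta_0)}{\sqrt{\gamma_*}}\,J\,.
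\]
For fixed $(\xi,z)$, the variable $\zeta_0$ is affine in $t$ with slope $-\gamma_*^{-1/2}$. Hence \eqref{eq:area} gives, for every Borel set $\cA\subseteq\reals^{p+1}$,
\begin{equation}\label{eq:dom}
\int_\cX\ind\big((\xi,\zeta_0)\in\cA\big)\,q_0\le\normal(0,\id_{p+1})(\cA)\,.
\end{equation}
By \eqref{eq:key},
\[
\sqrt{n-k}\;\tz-\sqrt{\gamma_*}\,\zeta_0=D_\omega-D_{\omega_*}-(\beta-\beta_*)z\,.
\]
On $\cG$, each of $|z|$, $|\tz|$, $|\beta-\beta_*|$ and $|\sqrt{n-k}-\sqrt{\gamma_*}|$ is at most $CL$. Therefore $|\tz-\zeta_0|\le C(|D_\omega-D_{\omega_*}|+L^2)/\sqrt n$ on $\cG$. We integrate over $\xi$ using Lemma~\ref{lem:perturb}, and then over $\omega\in\cQ$, to get
\begin{equation}\label{eq:zeta}
\int_\cG|\tz-\zeta_0|\,\phi_p(\xi)\le CL^2\Big(L\delta+\frac{L^2}{\sqrt n}\Big)\le C\Delta\,.
\end{equation}
By \eqref{eq:Poi2}, $\varpi\le\gamma_*^{-1/2}(\phi(\tz)+C\delta)$ on $\cG$. Since $\phi$ is $1$-Lipschitz and $J\le C\sqrt n$, we conclude that
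\begin{equation}\label{eq:excess}
\int_\cG(q-q_0)_+\le C\int_\cG\big(|\tz-\zeta_0|+\delta\big)\,\phi_p(\xi)\le C\Delta\,.
\end{equation}

\medskip\noindent$\bullet$ \emph{The coupling.}
Take an independent uniform variable $\mathsf U$ on $[0,1]$, and let $\cE=\cG\cap\{\mathsf U q\le q_0\}$. By \eqref{eq:G} and \eqref{eq:excess}, $\prob(\cH_K\setminus\cE)\le C\Delta$. The law of the random point, restricted to $\cE$, has density $\min(q,q_0)\ind(\cG)$. So by \eqref{eq:dom},
\[
\normal(0,\id_{p+1})(\,\cdot\,)-\prob\big(\{(\xi,\zeta_0)\in\cdot\,\}\cap\cE\big)
\]
is a nonnegative measure, of total mass $\prob(\cE^c)$. Set $(g,\zeta)=(\xi,\zeta_0)$ on $\cE$. On $\cE^c$, draw $(g,\zeta)$ from this measure after normalizing it. Then $(g,\zeta)\sim\normal(0,\id_{p+1})$.

Put $Z=\Sigma^{-1/2}g$, and put $\eps=\tz-\zeta_0$ on $\cE$ and $\eps=0$ elsewhere. The second bound in \eqref{eq:probs} follows from \eqref{eq:orders} and \eqref{eq:zeta}. The first identity in \eqref{eq:expansion} is \eqref{eq:algebra}. The second follows from $\Td=\Ta+\hs h/\|r\|$.

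Finally, let $m=\Sigma^{-1/2}\bar F/\sqrt{\gamma_*}$, so that $\|m\|\le C$. On $\cG$,
\[
\frac h{\hsigma}=\frac{\sqrt{n-k}}{\gamma}\,\Sigma^{-1/2}F\,,\qquad \Big|\frac{\sqrt{n-k}}\gamma-\frac1{\sqrt{\gamma_*}}\Big|\le\frac{CL}n\,.
\]
Together with \eqref{eq:orders} and \eqref{eq:Fbar}, this gives \eqref{eq:side}. \qed

\subsection{Proof of Lemma~\ref{lem:perturb} (perturbation bound)}\label{sec:perturb}

In this subsection $\xi$ is standard Gaussian and $\omega\in\cQ$ is fixed. By Lemma~\ref{lem:density}$(b)$, $D_\omega=\<\xi,F_\omega\>-\mathrm{div}\,F_\omega$. For any two sets $S,S'$, the ranges of $\Pi_S$ and $\Pi_{S'}$ share a subspace of dimension $|S\cap S'|$. Hence $\mathrm{Tr}(\Pi_S\Pi_{S'})\ge|S\cap S'|$ and $\mathrm{Tr}((\Pi_S-\Pi_{S'})^2)\le|S\triangle S'|$. Lemma~\ref{lem:stein} with $H=F_\omega-F_{\omega_*}$ then gives
\begin{equation}\label{eq:steindiff}
\gE(D_\omega-D_{\omega_*})^2\le\gE\|F_\omega-F_{\omega_*}\|^2+\gE|S_\omega\triangle S_{\omega_*}|\,.
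\end{equation}

\medskip\noindent$\bullet$ \emph{The first term.}
The function $\dist(\xi,\cA_\omega)$ is $1$-Lipschitz and vanishes with probability at least $e^{-L^2}$. Its mean is therefore at most $\sqrt2L$, and its second moment is at most $2L^2+1$. The same holds for $\omega_*$. For $\xi_1\in\cA_\omega$ and $\xi_2\in\cA_{\omega_*}$, Lemma~\ref{lem:lip} gives $\|F_\omega(\xi_1)-F_{\omega_*}(\xi_2)\|\le C(\|\xi_1-\xi_2\|+L)$. Since $F_\omega$ and $F_{\omega_*}$ are $1$-Lipschitz, every $\xi$ satisfies
\begin{align*}
\|F_\omega(\xi)-F_{\omega_*}(\xi)\|&\le C\big(\dist(\xi,\cA_\omega)+\dist(\xi,\cA_{\omega_*})+L\big)\,,\\
\|F_\omega(\xi)\|&\le2\sqrt n+\dist(\xi,\cA_\omega)\,.
\end{align*}
Consequently,
\begin{equation}\label{eq:Fmom}
\gE\|F_\omega-F_{\omega_*}\|^2\le CL^2\,,\qquad \gE\|F_\omega\|^2\le Cn\,.
\end{equation}

\medskip\noindent$\bullet$ \emph{A weighted size of the support.}
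Let $d_j=\Sigma^{-1/2}e_j/\sqrt{\Omega_{jj}}$. This is a unit vector with $\<a_j,d_j\>=\Omega_{jj}^{-1/2}$. Put $Y_j=\<d_j,\xi\>$ and $N_\omega=\gE\sum_{j\in S_\omega}|Y_j|$. We claim that
\begin{equation}\label{eq:N}
N_\omega\le C(n+\ell^{3/2})/\eta(\omega)\,.
\end{equation}
Let $x^2=2\log(ep/\bar s)$, so that $2\le x^2\le2\ell$ and $x^2\le x^2\bar s\le2Kn$. A standard normal $Y$ satisfies $p\,\gE(|Y|-x)_+\le\bar s$ and $p\,\gE(Y^2-x^2)_+\le\bar s$. Truncating each summand at level $x$, we obtain
\begin{equation}\label{eq:trunc}
N_\omega\le x\,\gE k_\omega+\bar s\,,\qquad \gE\|\Pi\xi\|^2\le\frac1{C_{\min}}\gE\sum_{j\in S_\omega}\<a_j,\xi\>^2\le C(x^2\,\gE k_\omega+\bar s)\,.
\end{equation}
Now $k_\omega=\<\xi,F_\omega\>-D_\omega$, and the gradient of $\<\xi,F_\omega\>$ is $F_\omega+\Pi\xi$. The Poincar\'e inequality, Lemma~\ref{lem:stein}, \eqref{eq:Fmom} and \eqref{eq:trunc} give
\[
\Var(k_\omega)\le2\,\gE\|F_\omega+\Pi\xi\|^2+2\,\gE\|F_\omega\|^2+2\,\gE k_\omega\le C(n+x^2\,\gE k_\omega)\,.
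\]
On $\cA_\omega$ we have $k_\omega\le\bar s$. If $\gE k_\omega>2\bar s$, Chebyshev's inequality therefore gives $\eta(\omega)(\gE k_\omega)^2\le C(n+x^2\,\gE k_\omega)$. In all cases $\gE k_\omega\le C(\bar s+\sqrt n+x^2)/\eta(\omega)$. Inserting this into \eqref{eq:trunc} proves \eqref{eq:N}.

\medskip\noindent$\bullet$ \emph{Changes of support.}
Fix $j$ and condition on $\xi^{(j)}=\xi-Y_jd_j$, which is independent of $Y_j$. Let $v^{(j)}$ be the minimizer of \eqref{eq:prox} at $\omega$ over the hyperplane $\{v':(\theta^*+\Sigma^{-1/2}v')_j=0\}$. On this hyperplane $\<d_j,v'\>$ is constant, so $v^{(j)}$ does not depend on $Y_j$. Hence
\[
\<a_j,\xi-\beta v^{(j)}\>=\Omega_{jj}^{-1/2}Y_j+c_j\,,
\]
where $c_j$ is a function of $\xi^{(j)}$. By the optimality conditions, $j\notin S_\omega$ if and only if this quantity lies in $[-n\lambda/b,n\lambda/b]$. In that case it equals $\<a_j,u_\omega\>$. The same description applies at $\omega_*$, and we draw two conclusions.

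First, the set of values of $Y_j$ for which $j\in S_{\omega_*}$ is the complement of an interval. With any point $y_0$, it contains a half-line that ends at $y_0$. The integral of $|y|\phi(y)$ over either such half-line is at least $\phi(y_0)$. So on this set, $\phi$ is bounded by $\gE\{|Y_j|\ind(j\in S_{\omega_*})\,|\,\xi^{(j)}\}$.

Second, on the event $\{j\in S_{\omega_*}\setminus S_\omega\}$ we have
\[
E_j:=\<a_j,F_{\omega_*}-F_\omega\>=\<a_j,u_\omega-u_{\omega_*}\>=\Omega_{jj}^{-1/2}Y_j+c_j\pm n\lambda/b_*\,.
\]
For $\alpha>0$, the condition $|E_j|\le\alpha$ then confines $Y_j$ to a set of length at most $4\alpha\sqrt{\Omega_{jj}}$.

These two facts and Markov's inequality give
\[
\gP(j\in S_{\omega_*}\setminus S_\omega)\le C\alpha\,\gE\{|Y_j|\ind(j\in S_{\omega_*})\}+\alpha^{-2}\,\gE E_j^2\,.
\]
We sum over $j$, use $\sum_jE_j^2\le C_{\max}\|F_\omega-F_{\omega_*}\|^2$, and repeat the argument with $\omega$ and $\omega_*$ exchanged. By \eqref{eq:Fmom},
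\[
\gE|S_\omega\triangle S_{\omega_*}|\le C\inf_{\alpha>0}\big\{\alpha(N_\omega+N_{\omega_*})+\alpha^{-2}L^2\big\}\le CL^{2/3}(N_\omega+N_{\omega_*})^{2/3}\,.
\]

\medskip\noindent$\bullet$ \emph{Conclusion.}
Recall that $\eta(\omega_*)\ge\eta(\omega)/2$ and $n^{2/3}+\ell\le n\delta^2$. The last display, \eqref{eq:steindiff}, \eqref{eq:Fmom} and \eqref{eq:N} yield
\[
\gE(D_\omega-D_{\omega_*})^2\le CL^2n\delta^2/\eta(\omega)\,.
\]
Since $\gP(\xi\in\cA_\omega)=\eta(\omega)$, the lemma follows from the Cauchy--Schwarz inequality. \qed

\section{Proofs of the Gaussian limit theorems and lower bounds}\label{sec:conseq}

Whenever $\log p=o(n)$ and $\prob(\cH_K)\to1$, Theorem~\ref{thm:main} gives $\prob(\cE)\to1$ and $\eps=O_P(\Delta)$. We then work on $\cE$, where $\hsigma\asymp\sigma$ and $\|r\|\asymp\sigma\sqrt n$.

\subsection{Proof of Corollary~\ref{coro:limit}}

We have $\Ta-Z-\zeta h/\hsigma=\eps h/\hsigma$ and $\Ta-Z-\zeta m=\eps h/\hsigma+\zeta(h/\hsigma-m)$. Both rates follow from \eqref{eq:side}, because $\sqrt{\log(np)/n}\le C\Delta$. By independence, $Z+\zeta m\sim\normal(0,\Omega+mm^\sT)$.

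If $\|h\|_\infty/\sigma\to0$ in probability, then $\|\Ta-Z\|_\infty\to0$ in probability by \eqref{eq:expansion}. Conversely, suppose that $\Ta$ has the Gaussian limit $\normal(0,\Omega)$, and let $j$ maximize $|m_j|$. Then $\E\cos(\Ta_j)$ is within $o(1)$ of both $e^{-\Omega_{jj}/2}$ and $e^{-(\Omega_{jj}+m_j^2)/2}$. As $\Omega_{jj}$ is bounded, $\|m\|_\infty\to0$. Now \eqref{eq:side} gives $\|h\|_\infty/\sigma\to0$ in probability. \qed

\subsection{Proof of Theorems~\ref{thm:sparse} and \ref{thm:unknown}}

In Theorem~\ref{thm:sparse}, $\prob(\cH_K)\to1$ by Lemma~\ref{lem:regular}. In Theorem~\ref{thm:unknown} this is assumed, and $\log p=o(n)$ because $s_\Omega\ge1$. By definition, $\Ta=\Omega X^\sT r/\|r\|+\sqrt{n-\hs}\,h/\hsigma$. So \eqref{eq:expansion} can be rewritten as
\begin{equation}\label{eq:hrep}
\big(\sqrt{n-\hs}-\zeta-\eps\big)\frac h{\hsigma}=Z-\frac{\Omega X^\sT r}{\|r\|}\,.
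\end{equation}
With high probability the scalar factor on the left is $\asymp\sqrt n$. Multiply by $\Sigma$, and use $\Sigma Z\sim\normal(0,\Sigma)$ and $\|X^\sT r\|_\infty\le n\lambda$. This gives
\begin{equation}\label{eq:Sh}
\|\Sigma h\|_\infty/\hsigma=O_P\big(\sqrt{(\log p)/n}\big)\,.
\end{equation}

For Theorem~\ref{thm:sparse}, let $S=\supp(h)$. With high probability $|S|\le(C_0+1)s_0$. From $h=\Omega\Sigma h$ and $h_S=(\Sigma_{S,S})^{-1}(\Sigma h)_S$ we get $\|h\|_\infty\le\rho\|\Sigma h\|_\infty$. Also $\|h\|_\infty\le\|h\|\le C\sqrt{s_0}\lambda$. Hence $\|h\|_\infty/\hsigma=O_P(\psi_n)$. Both claims now follow from \eqref{eq:expansion} and $\hs\le C_0s_0\le n/2$.

For Theorem~\ref{thm:unknown}, note that $\|\Omega\|_\infty\le\sqrt{s_\Omega}/C_{\min}$. So \eqref{eq:expansion} and \eqref{eq:Sh} give $\|\Ta-Z\|_\infty=O_P(\sqrt{s_\Omega(\log p)/n})$. In addition,
\[
\|\Ta(M)-\Ta\|_\infty=\frac{\|(M-\Omega)X^\sT r\|_\infty}{\|r\|}\le\|M-\Omega\|_\infty\frac{n\lambda}{\|r\|}=O_P\Big(\frac{s_\Omega\log p}{\sqrt n}\Big)\,.
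\]
The second bound dominates the first. \qed

\subsection{Proof of Propositions~\ref{pro:sharp} and \ref{pro:JMsharp}}\label{sec:prooflower}

\begin{proof}[Proof of Proposition~\ref{pro:sharp}]
Let $a=(\rho_0/s_0)\mathbf 1_{S_0}$ and $\Omega=2\id+\frac12(e_1a^\sT+ae_1^\sT)$. Since $\|a\|\le1$, the eigenvalues of $\Omega$ lie in $[1,3]$. Also $\|\Omega\|_\infty\le3\rho_0$. Theorem~\ref{thm:sparse} applies and gives both ``if'' statements.

The first row of $\Omega$ is nonnegative, is supported on $S_0$, and sums to at least $\rho_0/2$. By Lemma~\ref{lem:regular} and the choice of $C'$, with high probability $\hth_j>0$ for all $j\in S_0$. Then $\hs\ge s_0$, and the KKT conditions give $(\Omega X^\sT r)_1\ge n\lambda\rho_0/2$. As $Z_1=O_P(1)$ and $p\to\infty$, \eqref{eq:hrep} shows that with high probability
\[
h_1/\hsigma\le-c\rho_0\sqrt{(\log p)/n}\,.
\]
Part $(a)$ now follows from Corollary~\ref{coro:limit}. The same corollary gives
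\[
\Td_1=\Ta_1+\frac{\hs}{\sqrt{n-\hs}}\,\frac{h_1}{\hsigma}\le Z_1+\zeta m_1-c\,\frac{\rho_0s_0\sqrt{\log p}}n+o_P(1)\,.
\]
Here $Z_1+\zeta m_1$ is centered Gaussian with variance $\asymp1$. If $\Td$ has the Gaussian limit $\normal(0,\Omega)$, then $\prob(\Td_1\le0)\to1/2$, which forces $\rho_0s_0\sqrt{\log p}=o(n)$. In that case $\|\Td-\Ta\|_\infty=o_P(1)$ by Theorem~\ref{thm:sparse}. So $\Ta$ has the same limit, and part $(a)$ gives $\rho_0^2\log p=o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:JMsharp}]
Let $\tilde h$ be supported on $S_0$, with $\tilde h_{S_0}=(\hSigma_{S_0,S_0})^{-1}(X_{S_0}^\sT w/n-\lambda\mathbf 1)$. With high probability, the spectrum of $\hSigma_{S_0,S_0}$ lies in $[1/2,2]$ and $\|X_{S_0}^\sT w/n\|_\infty\le\lambda/2$. Hence, with high probability,
\[
\|\tilde h\|\le3\sqrt{s_0}\,\lambda\,,\qquad \|X\tilde h\|^2\asymp ns_0\lambda^2\,,\qquad \|w-X\tilde h\|\le2\sigma\sqrt n\,.
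\]
The columns $Xe_j$ with $j\notin S_0$ are independent of $(X_{S_0},w)$. So with high probability $|\<Xe_j,w-X\tilde h\>|\le4\sigma\sqrt{n\log p}<n\lambda$ for all of them. For $C'>3$ the vector $\theta^*+\tilde h$ then satisfies the KKT conditions, and $h=\tilde h$.

Since $R=\sqrt n(\id-\hSigma)h$, on this event $R_j=-\<Xe_j,X\tilde h\>/\sqrt n$ for $j\notin S_0$. Given $(X_{S_0},w)$, the right-hand sides are at least $p/2$ independent centered Gaussians of variance $\|X\tilde h\|^2/n$. With high probability their maximum exceeds $c\sqrt{s_0}\,\lambda\sqrt{\log p}$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

Let $w_1=w+X\theta^1\sim\normal(0,\sigma_1^2\id_n)$. Regressing the rows of $X$ on $w_1$ gives
\[
\frac1nX^\sT w_1=\frac{\|w_1\|^2}{n\sigma_1^2}\,\Sigma\theta^1+\frac{\|w_1\|}n\,g\,,
\]
where $g$ is centered Gaussian with covariance at most $\Sigma$. Put $x^2=2\log(ep/s_0)$. By $(i)$, $\E\|(|g|-x)_+\|^2\le2pe^{-x^2/2}\le s_0$, where the operations act coordinatewise. By Gaussian concentration,
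\[
\|(|g|-x)_+\|\le\sqrt{s_0}\,(1+\sqrt{C_{\max}}\,x)
\]
with probability at least $1-e^{-s_0x^2/2}\ge1-1/p$. With high probability we also have $\|w_1\|^2\le2n\sigma_1^2$, and then $x\|w_1\|/n\le\lambda/2$. On these events,
\[
X^\sT w_1/n=e'+e''\,,\qquad \|e'\|_\infty\le\lambda/2\,,\qquad \|e''\|\le C\sqrt{s_0}\,\lambda\,.
\]

Let $C_0$ be a large integer. The constants $C$ below do not depend on it. Take $C_1\ge2C_0$ large enough in terms of $C_0$. The standard singular value bounds for Gaussian matrices and a union bound show that, with high probability,
\begin{equation}\label{eq:RIP}
\tfrac12C_{\min}\|a\|^2\le\|Xa\|^2/n\le2C_{\max}\|a\|^2\qquad\text{whenever }\|a\|_0\le(C_0+1)s_0\,.
\end{equation}

Put $h^0=\hth-\theta^0$. The KKT conditions read $\hSigma h^0=e'+e''-\lambda\varsigma$ with $\varsigma\in\partial\|\hth\|_1$. Also $\<\varsigma,h^0\>\ge\|h^0\|_1-2\sqrt{s_0}\|h^0\|$. Hence
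\begin{equation}\label{eq:basic}
\frac1n\|Xh^0\|^2+\frac\lambda2\|h^0\|_1\le C\sqrt{s_0}\,\lambda\|h^0\|\,.
\end{equation}
Order the coordinates of $h^0$ by decreasing magnitude and cut them into blocks of size $C_0s_0$. The Euclidean norms of all blocks but the first sum to at most $\|h^0\|_1/\sqrt{C_0s_0}\le C\|h^0\|/\sqrt{C_0}$. For large $C_0$, \eqref{eq:RIP} therefore gives $\|Xh^0\|^2/n\ge C_{\min}\|h^0\|^2/4$. By \eqref{eq:basic}, both $\|h^0\|$ and $\|Xh^0\|/\sqrt n$ are at most $C\sqrt{s_0}\lambda$.

Suppose that $\supp(\hth)$ contained a set $S$ of size $C_0s_0$. The KKT conditions on $S$ and \eqref{eq:RIP} would give
\[
\frac\lambda2\sqrt{C_0s_0}\le\|e''\|+\frac1n\|X_S^\sT Xh^0\|\le C\sqrt{s_0}\,\lambda\,,
\]
which is false for large $C_0$. So $\hs\le C_0s_0\le n/2$. The bounds on $h$ and $\hsigma$ follow from $h=h^0-\theta^1$ and $r=w_1-Xh^0$. Moreover $\hs\log(ep/\hs)\le C_0s_0\log(ep/s_0)\le n$, which gives the claim about $\cH_K$.

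Finally let $\theta^1=0$ and $\lambda\ge8\sigma\sqrt{(\log p)/n}$. With high probability $\|X^\sT w/n\|_\infty\le\lambda/3$, and the KKT conditions give $\|Xh\|^2/n\le\frac43\lambda\sqrt{s_0}\|h\|$. We already know that \eqref{eq:RIP} applies to $h$, so $\|Xh\|^2/n\le32\lambda^2s_0/(9C_{\min})$. The KKT conditions on $\supp(\hth)$ give $\frac49\lambda^2\hs\le2C_{\max}\|Xh\|^2/n$. Thus $\hs\le16(C_{\max}/C_{\min})s_0$. \qed

\section{Proof of Lemma~\ref{lem:density}}\label{app:density}

Fix a sign pattern $\varsigma\in\{-1,0,1\}^p$ with support $S$ of size $k$. Let $V=\mathrm{span}(a_j:j\in S)$, $\Pi^\perp=\id-\Pi$ and $\mu=\Sigma^{1/2}\theta^*$. Let $\mathsf s\in V$ be the vector with $\<a_j,\mathsf s\>=n\lambda\varsigma_j$ for $j\in S$. A triple $(v,b,u)$ satisfies $bu\in\partial f(v)$ with pattern $\varsigma$ if and only if
\begin{gather}
v\in V-\mu\,,\qquad \Pi u=\mathsf s/b\,,\label{eq:equal}\\
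\sign(\theta^*+\Sigma^{-1/2}v)=\varsigma\,,\qquad |\<a_j,bu\>|\le n\lambda\quad\text{for }j\notin S\,.\label{eq:inequal}
\end{gather}
Let $\cX_\varsigma$ be the part of $\cX$ on which the pattern is $\varsigma$. On $\cX_\varsigma$,
\begin{equation}\label{eq:cell}
v=-\Pi^\perp\mu+\frac1\beta\Big(\Pi\xi-\frac{\mathsf s}b\Big)\,.
\end{equation}
The objective in \eqref{eq:prox} is strongly convex and $f$ is Lipschitz, so $v$ is locally Lipschitz on $\cX$. Two locally Lipschitz functions have the same derivative almost everywhere on the set where they agree. We may therefore compute derivatives from \eqref{eq:cell}.

\medskip\noindent\emph{Part $(a)$.}
Given $(\xi,z,t)$, consider Gordon's auxiliary objective
\[
v'\mapsto\frac12\Big(z+\sqrt t\,\sqrt{1+\|v'\|^2}-\<\xi,v'\>\Big)_+^2+f(v')\,,
\]
which is convex. Suppose that $(b,\beta)$ is mapped to $(z,t)$. At $v'=v$ the expression in parentheses equals $b>0$, and the first term has gradient $b(\beta v-\xi)=-bu$. So $v$ is a minimizer. The objective is strictly convex near $v$, so it is the only minimizer. Hence $(\xi,z,t)$ determines $v$, and then $b$ and $\beta=\sqrt t/\tau$. This proves injectivity.

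By \eqref{eq:cell}, $\partial_bv=\Pi u/\gamma$ and $\partial_\beta v=-\Pi v/\beta$. Using $\xi=u+\beta v$, we find
\[
\partial_bz=1+\frac U\gamma-\frac Bb\,,\qquad \partial_\beta z=-A-\frac B\beta\,,\qquad \partial_bt=\frac{2\beta B}b\,,\qquad \partial_\beta t=2\beta A\,.
\]
The determinant is $2\beta A+2(UA+B^2)/b=2Q(\gamma)/b$.

\medskip\noindent\emph{Part $(b)$.}
The map $\xi\mapsto F$ is the proximal map of the convex function $(\beta/b)f(\cdot/\beta)$, so it is $1$-Lipschitz. Its derivative is $\Pi$ by \eqref{eq:cell}.

\medskip\noindent\emph{Part $(c)$.}
Patterns with $k>n$ have probability zero, in agreement with the formula. So let $k\le n$. Write $c_n=2^{1-n/2}/\Gamma(n/2)$ for the normalizing constant of the chi density with $n$ degrees of freedom.

\emph{Step 1: a deterministic $v$.} Fix $v\in V-\mu$ and put $r_v=w-Gv$, $b=\|r_v\|$ and $u=G^\sT r_v/b$. Then $r_v\sim\normal(0,\tau^2\id_n)$. Given $r_v$, the rows of $G$ are independent, with laws $\normal(-(r_v)_i\,v/\tau^2,\Lambda)$, where
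\[
\Lambda=\id-vv^\sT/\tau^2\,,\qquad \Lambda^{-1}=\id+vv^\sT\,,\qquad \det\Lambda=\tau^{-2}\,.
\]
So given $r_v$, we have $u\sim\normal(-bv/\tau^2,\Lambda)$. The matrix $G^\sT G-uu^\sT$ is then Wishart with $n-1$ degrees of freedom and scale $\Lambda$, and it is independent of $u$. Expanding the quadratic form, we find that $(b,u)$ has density
\[
c_n\,(b/\tau)^{n-1}\,\phi_p(u)\,e^{-(b+\<u,v\>)^2/2}\,.
\]

Let $W$ be a $k\times k$ Wishart matrix with $n-1$ degrees of freedom and identity scale. Then $\E\det W=(n-1)\cdots(n-k)$. By rotation invariance, its expected adjugate is $\frac{(n-1)!}{(n-k)!}\id$. Hence $\E\det(W+aa^\sT)=\frac{(n-1)!}{(n-k)!}(n-k+\|a\|^2)$ for every $a\in\reals^k$. The compression of $\Lambda$ to $V$ has determinant $A/\tau^2$ and inverse $\id+(\Pi v)(\Pi v)^\sT/A$. Writing $\det_V$ for the determinant of the compression to $V$, we obtain
\[
\E\{{\det}_V(G^\sT G)\,|\,b,u\}=\frac{(n-1)!}{(n-k)!}\,\frac{Q(n-k)}{\tau^2}\,.
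\]
The product of this expression and the density of $(b,u)$ is
\[
\varrho(v,b,u)=c_n\frac{(n-1)!}{(n-k)!}\,\frac{b^{n-1}}{\tau^{n+1}}\,Q(n-k)\,\phi_p(u)\,e^{-(b+\<u,v\>)^2/2}\,.
\]

\emph{Step 2: the random $v$.} Almost surely, $v\mapsto\Pi G^\sT(w-Gv)$ is an affine bijection from $V-\mu$ to $V$, with absolute Jacobian $\det_V(G^\sT G)$. Let $v(\mathsf s')$ be the preimage of $\mathsf s'\in V$, and let $b(\mathsf s')$ and $u(\mathsf s')$ be the corresponding values of $b$ and $u$. A change of variables and Step~1 give, for every measurable $\Psi\ge0$ that vanishes when $b=0$,
\[
\int_V\E\,\Psi\big(v(\mathsf s'),b(\mathsf s'),u(\mathsf s')\big)\,\de\mathsf s'=\int\Psi\,\varrho\;\de v\,\de b\,\de u\,.
\]
Substitute $\Pi u=\mathsf s'/b$ on the right. It follows that for almost every $\mathsf s'$, the triple $(v,b,\Pi^\perp u)(\mathsf s')$ has density
\begin{equation}\label{eq:triple}
b^{-k}\,\varrho(v,b,\mathsf s'/b+\Pi^\perp u)\qquad\text{on }(V-\mu)\times(0,\infty)\times V^\perp\,.
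\end{equation}
Test this statement against a continuous function with compact support in that domain. Both sides are continuous in $\mathsf s'$ by dominated convergence, so the statement holds for every $\mathsf s'$, including $\mathsf s'=\mathsf s$. For $k=0$ it is Step~1 itself.

Up to a null set, the Lasso has pattern $\varsigma$ exactly when the triple at $\mathsf s$ satisfies \eqref{eq:inequal}, and this triple is then the Lasso triple. Thus \eqref{eq:triple} at $\mathsf s$, restricted to \eqref{eq:inequal}, is the density of the Lasso triple on this pattern.

\emph{Step 3: the variable $\xi$.} Given the data, $\beta$ has density $c_{n+1}\beta^n\tau^{n+1}e^{-\beta^2\tau^2/2}$. For fixed $(b,\beta)$, the map $(v,\Pi^\perp u)\mapsto\xi=u+\beta v$ is an affine bijection with Jacobian $\beta^k$. It takes the set \eqref{eq:inequal} onto the section of $\cX_\varsigma$ at $(b,\beta)$. Since $z=b+\<u,v\>-\beta$,
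\[
\|u\|^2+(b+\<u,v\>)^2+\beta^2\tau^2=\|\xi\|^2+z^2+2\gamma\,.
\]
The duplication formula for the Gamma function gives $c_nc_{n+1}(n-1)!=2/\sqrt{2\pi}$. Collecting the factors, on $\cX_\varsigma$ we get
\[
q=\phi_p(\xi)\,\phi(z)\,\frac{\gamma^{n-k}e^{-\gamma}}{(n-k)!}\,\frac{2Q(n-k)}b=\phi_p(\xi)\,\phi(z)\,\varpi\,J\,.
\]
Finally, $Q(n-k)/Q(\gamma)\le\max\{1,(n-k)/\gamma\}$ and $(N/\gamma)\Poi_N(\gamma)=\Poi_{N-1}(\gamma)$. This gives the bound on $\varpi$. \qed

\section{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

We work in $\reals^{1+p}$. Put
\[
x=(1,v)/\tau\,,\qquad \nu=b/\tau\,,\qquad \bar u=(-z,\xi)-\chi x=(-z-\beta,u)\,.
\]
Then $x$ is a unit vector, $(\beta,F)=\chi x$, and $\<\bar u,\tau x\>=-b$ by the definition of $z$. Monotonicity of $\partial f$ gives
\[
0\le\<bu-b'u',v-v'\>=\<b\bar u-b'\bar u',\tau x-\tau'x'\>=-(b-b')^2+\tau\tau'\<\bar u'-\bar u,\ \nu x'-\nu'x\>\,.
\]
Let $d=\|\xi-\xi'\|+|z-z'|+|\chi-\chi'|$. The vector $\bar u'-\bar u$ is within distance $d$ of $-\chi(x'-x)$. Moreover $\<x'-x,\nu x'-\nu'x\>=\frac12(\nu+\nu')\|x-x'\|^2$. Therefore
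\[
\frac{(b-b')^2}{\tau\tau'}+\frac{\chi(\nu+\nu')}2\|x-x'\|^2\le d\,\|\nu x'-\nu'x\|\le d\,\big(|\nu-\nu'|+\nu\|x-x'\|\big)\,.
\]
Since $1/\tau$ is the first coordinate of $x$, we have $|\nu-\nu'|\le|b-b'|+b'\|x-x'\|$. Put $Y=|b-b'|+\sqrt n\,\|x-x'\|$. By \eqref{eq:orders}, the last display implies $cY^2\le CdY$, so $Y\le Cd$. Finally,
\[
\|(\beta,F)-(\beta',F')\|\le|\chi-\chi'|+\chi\|x-x'\|\le Cd\,,
\]
which completes the proof. \qed

\end{document}
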